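\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Identifiability of Nonnegative Tucker Decompositions via Unfoldings:\\ The Completely Scattered Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
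A nonnegative Tucker decomposition (nTD) can be identified by minimizing the volume of an unfolding of its core, provided that Kronecker products of its factors satisfy the sufficiently scattered condition (SSC). However, the SSC is not preserved by Kronecker products. In this paper, we determine which factors can be multiplied safely. We introduce a vector-valued version of the SSC, the completely scattered condition (CSC). For an SSC matrix $U$, we prove that the CSC is equivalent to each of the following: the product of $U$ with every SSC matrix is SSC; all Kronecker powers of $U$ are SSC; volume minimization identifies all Kronecker powers of $U$. In this regime, scattering is therefore necessary for volume minimization, and not only sufficient. We then locate the CSC with two sharp thresholds. For $r\ge3$ columns, the expanded condition $p$-SSC implies the CSC if and only if $p^2\le r^2/(2r-1)$. A sparse factor with bounded i.i.d.\ entries satisfies the CSC with $O(r)$ rows when the standard deviation of the entries exceeds their mean. When it is smaller, volume minimization fails on long products, even with exponentially many rows.
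\end{abstract}

\section{Introduction}

The factors of a tensor model can be interpreted only if the data determine them. This property, identifiability, does not hold for the unconstrained Tucker decomposition, but nonnegativity and sparsity can restore it. A nonnegative Tucker decomposition (nTD) of an order-$d$ tensor is a representation $\mathcal T=(U_1,\dots,U_d).\mathcal G$, that is,
\[
\mathcal T_{j_1,\dots,j_d}=\sum_{k_1,\dots,k_d}(U_1)_{j_1,k_1}\cdots(U_d)_{j_d,k_d}\,\mathcal G_{k_1,\dots,k_d},
\]
with $U_i\in\R_+^{n_i\times r_i}$ and a real core $\mathcal G$. Using a set $\mathcal I$ of modes to index columns, and the other modes to index rows, gives the unfolding
\[
\mathcal T_{\mathcal I}=\Big(\bigotimes_{i\notin\mathcal I}U_i\Big)\,\mathcal G_{\mathcal I}\,\Big(\bigotimes_{i\in\mathcal I}U_i\Big)^\top .
\]
Saha, Barbarino and Gillis~\cite{SBG} proved that one minimum-volume (min-vol) factorization of this matrix recovers the whole nTD, when $\mathcal G_{\mathcal I}$ is invertible and both Kronecker products satisfy the sufficiently scattered condition (SSC). They also discovered that the product of two SSC matrices can violate the SSC, and they determined the ranks $(r_1,r_2)$ for which this happens.

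\paragraph{Outline and contribution of the paper}
Instead of fixing the ranks, we fix one matrix and ask:
\begin{itemize}
\item Which matrices preserve the SSC when multiplied by \emph{any} SSC matrix, or by themselves \emph{any} number of times?
\item For the other matrices, does volume minimization fail, or only its analysis?
\end{itemize}
A single condition answers both questions. The paper is organized as follows.
\begin{itemize}
\item Section~\ref{sec:prelim} collects definitions and known results. Section~\ref{sec:previous} reviews earlier work and compares it with ours; see Table~\ref{tab:summary}.
\item Section~\ref{sec:csc} introduces the completely scattered condition (CSC) and proves our main result, Theorem~\ref{thm:main}.
\item Section~\ref{sec:ntd} shows that, among SSC factors, the CSC is the weakest mode-by-mode assumption under which the unfolding approach works at all orders. The SSC alone fails already at order~$3$.
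\item Section~\ref{sec:pssc} computes the exact level of expanded scattering that implies the CSC (Theorem~\ref{thm:pssc}).
\item Section~\ref{sec:random} establishes a phase transition for random factors (Theorem~\ref{thm:random}).
\end{itemize}
The last two results address the two directions left open in~\cite[Section~7.4]{SBG}, namely products of more than two factors and random factors. All decompositions considered here are exact.

\section{Notation, definitions and preliminaries}\label{sec:prelim}

We write $e$ for the all-ones vector, $e_j$ for the $j$th unit vector, $\|\cdot\|$ for the Euclidean norm, and $\succeq$ for the positive semidefinite order. The projector onto $e^\perp\subset\R^r$ is $Q=I-ee^\top/r$. The cone generated by the rows of $U$ is $\cone(U^\top)$, and its dual is $\{x\mid Ux\ge0\}$.

The rows of $U\otimes V$ are the products $u\otimes v$ of a row of $U$ and a row of $V$. After reshaping $x$ into a matrix $X$, the inequality $(U\otimes V)x\ge0$ reads $UXV^\top\ge0$. Our conditions are invariant under permutations of rows and columns, so the order of the terms in a Kronecker product is irrelevant.

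\subsection{Factors and scattering}

A \emph{factor} is a matrix $U\in\R_+^{n\times r}$ of rank $r\ge2$ such that $U^\top\lambda=e$ for some $\lambda>0$; equivalently, $e$ is interior to $\cone(U^\top)$. It is \emph{normalized} if $U^\top e=e$. Rescaling the rows normalizes a factor without changing its cone. Kronecker products of (normalized) factors are (normalized) factors. For a factor $U$, the set
\[
\mathcal P(U)=\{x\in\R^r\mid Ux\ge0,\ e^\top x=1\}
\]
is a polytope that contains the unit vectors. We put $\rho(U)=\max_{x\in\mathcal P(U)}\|x\|\ge1$.

\begin{definition}[SSC \cite{HSS} and $p$-SSC \cite{SBG}]
For $p\ge1$, let $\mathcal C_p=\{x\in\R^r_+\mid e^\top x\ge p\|x\|\}$. A matrix $U\in\R_+^{n\times r}$ satisfies the $p$-SSC if $\mathcal C_p\subseteq\cone(U^\top)$. The case $p=\sqrt{r-1}$ is called SSC1; by duality, it means that $U$ is a factor with $\rho(U)=1$. The matrix satisfies the SSC if, in addition, $e_1,\dots,e_r$ are the only points of $\mathcal P(U)$ of norm one.
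\end{definition}

The $p$-SSC with $p<\sqrt{r-1}$ implies the SSC~\cite{SBG,BGS}. The $1$-SSC is separability, that is, $\cone(U^\top)=\R^r_+$.

\begin{property}\label{prop:sandwich}
If $1\le p'<p\le\sqrt{r-1}$, there is a normalized factor $U$ with $\mathcal C_p\subseteq\cone(U^\top)\subseteq\mathcal C_{p'}$.
\end{property}
\begin{proof}
Take a polytope between the balls of radii $1/p$ and $1/p'$ centered at the origin, and intersect it with the probability simplex. Use the vertices of the intersection, suitably rescaled, as rows.
\end{proof}

\subsection{Volume minimization}

Let $X=W_\#U^\top$ have rank $r$, where $U\in\R_+^{n\times r}$ is a normalized factor. Min-vol nonnegative matrix factorization (NMF) is the problem
\begin{equation}\label{eq:minvol}
\min_{W,H}\ \det(W^\top W)\quad\text{such that}\quad X=WH^\top,\ H\in\R_+^{n\times r},\ H^\top e=e .
\end{equation}
Its feasible points are the pairs $(W_\#A^{-\top},UA)$, where $A$ is invertible and has its columns in $\mathcal P(U)$. The objective is proportional to $\det(A)^{-2}$, so~\eqref{eq:minvol} amounts to computing
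\[
\delta(U)=\max\big\{|\det A|\ \big|\ A\in\R^{r\times r}\text{ has its columns in }\mathcal P(U)\big\}\ \ge1 .
\]
We call $U$ \emph{min-vol optimal} if $\delta(U)=1$. We call it \emph{min-vol identifiable} if the permutation matrices are the only maximizers. By Hadamard's inequality, SSC1 implies min-vol optimality.

\begin{theorem}[\cite{FHS}; see also \cite{FMHS,Lin}]\label{thm:FHS}
A normalized factor that satisfies the SSC is min-vol identifiable.
\end{theorem}

For tensors, Procedure~$d$.0 of~\cite{SBG} solves
\begin{equation}\label{eq:ntd}
\min_{H_1,G,H_2}\ |\det G|\quad\text{such that}\quad\mathcal T_{\mathcal I}=H_1GH_2^\top,\ H_k\ge0,\ H_k^\top e=e\ \text{ for }k=1,2,
\end{equation}
where $G$ has the size of $\mathcal G_{\mathcal I}$. It then splits $H_1$ and $H_2$ into Kronecker products.

\begin{theorem}[{\cite[Theorem~6.4]{SBG}}]\label{thm:SBG}
Let $\mathcal T=(U_1,\dots,U_d).\mathcal G$ have normalized factors, and let $\mathcal G_{\mathcal I}$ be square and invertible. If $\bigotimes_{i\in\mathcal I}U_i$ and $\bigotimes_{i\notin\mathcal I}U_i$ satisfy the SSC, then Procedure~$d$.0 returns the factors and the core, up to permutations.
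\end{theorem}

\section{Previous works on Kronecker products and scattering}\label{sec:previous}

\paragraph{Two factors}
The product of two SSC matrices is always SSC if and only if $\min(r_1,r_2)=2$ or $r_1=r_2=3$; see~\cite[Corollary~7.4.2 and Theorem~7.6]{SBG}. The counterexamples violate SSC1, which does not by itself make volume minimization fail (see Example~\ref{ex:four}). On the positive side, \cite[Theorem~7.4]{SBG} gives a sufficient condition in terms of the $p$-SSC. For two $p$-SSC matrices with $r$ columns, it reads $p^2\le4r/(r+3)$. When the other matrix is only SSC, the permitted value of $p$ tends to~$1$ as the rank of that matrix grows~\cite[Corollary~7.4.1]{SBG}. These results therefore single out only the separable matrices as safe against every partner.

\paragraph{Other identifiability results}
The $p$-SSC is equivalent to the purity condition of~\cite{Lin}, and it makes min-vol NMF robust to noise~\cite{BGS}. The positive scattering of~\cite{WY} is a different notion, which concerns sums of nonnegative rank-one tensors.

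\paragraph{Tensor powers of normed spaces and cones}
The closest ideas come from functional analysis. Aubrun and M\"uller-Hermes proved that the injective-to-Hilbert norms of the tensor powers of an operator grow at the rate of its $2$-summing norm~\cite[Section~3]{AM24}. Lorentz cones serve as test objects for properties of all tensor powers in~\cite{AM23}, and are related to $2$-summing norms in~\cite{LM}. Our invariant $\kappa$ is an analogue of the $2$-summing norm for a cone without central symmetry. Lemma~\ref{lem:mult} and Corollary~\ref{cor:limit} adapt the limit formula of~\cite{AM24} to this setting, and the use of random tensors for lower bounds also comes from that line of work~\cite{AM21,AM24}. To pass from second moments to large simplices, we use the sampling argument of Nikolov~\cite{Nik}.

\paragraph{How our work goes beyond the state of the art}
We obtain a necessary and sufficient condition, and it applies to any number of factors of any ranks. Our negative results concern the optimization problem itself. Quantitatively, the permitted value of $p^2$ grows from less than $4$ to more than $r/2$.

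\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\caption{Results on Kronecker products of factors with $r$ columns. For random factors, $\sigma$ is the standard deviation of the entries divided by their mean.}\label{tab:summary}
\begin{tabular}{l|c|l|l}
Each factor & Number of factors & The product & Reference\\ \hline
$p^2\le4r/(r+3)$ & two & is SSC & \cite[Theorem~7.4]{SBG}\\
SSC, $r\ge4$ & two & may violate SSC1 & \cite[Theorem~7.6]{SBG}\\ \hline
CSC & any & is CSC, hence SSC & Theorem~\ref{thm:suff}\\
SSC but not CSC & many copies & is not min-vol optimal & Theorem~\ref{thm:main}\\
SSC, $r=4$ & two & may not be min-vol optimal & Theorem~\ref{thm:sic}\\
$p^2\le r^2/(2r-1)$, $r\ge3$ & any & is CSC (sharp bound) & Theorem~\ref{thm:pssc}\\
random, $\sigma>1$ & any & is CSC & Theorem~\ref{thm:random}(i)\\
random, $\sigma<1$ & at least $C\ln\ln n$ & is not min-vol optimal & Theorem~\ref{thm:random}(ii)
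\end{tabular}
\end{table}

\section{The completely scattered condition}\label{sec:csc}

SSC1 can be restated as follows: if $|z^\top u|\le t^\top u$ for all rows $u$ of $U$, then $\|z\|\le e^\top t$. To see this, apply SSC1 to $t+z$ and $t-z$; for the converse, take $z=t$. Let us now allow the entries of $z$ to be vectors.

\begin{definition}[Completely scattered condition (CSC)]
A pair $(t,Z)\in\R^r\times\R^{r\times m}$, with $m\ge1$ arbitrary, is \emph{admissible} for $U\in\R_+^{n\times r}$ if
\[
\|Z^\top u\|\le t^\top u\quad\text{for every row $u$ of $U$},
\]
and hence for every $u\in\cone(U^\top)$. For a factor $U$, let $\kappa(U)$ be the smallest constant such that
\[
\|Z\|_F\le\kappa(U)\,e^\top t\quad\text{for all admissible pairs }(t,Z).
\]
The matrix $U$ satisfies the CSC if it satisfies the SSC and $\kappa(U)=1$.
\end{definition}

We denote the rows of $Z$ by $z_j$. The constant $\kappa(U)$ is finite: for some $\eta>0$, all the vectors $e\pm\eta e_j$ lie in $\cone(U^\top)$, which gives $\eta\|z_j\|\le e^\top t$. Taking $Z=t$ shows that $\kappa(U)\ge\rho(U)$. Since only $ZZ^\top$ matters, one may always take $m=r$. Separable matrices satisfy the CSC, because for them $\|z_j\|\le t_j$ for all $j$.

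\begin{theorem}\label{thm:main}
Let $U$ be a normalized factor. If $U$ satisfies the SSC, the following are equivalent:
\begin{enumerate}
\item[(a)] $U$ satisfies the CSC.
\item[(b)] $U\otimes V$ satisfies the SSC for every $V$ that satisfies the SSC.
\item[(c)] $U^{\otimes d}$ satisfies the SSC for every $d\ge1$.
\item[(d)] $U^{\otimes d}$ is min-vol identifiable for every $d\ge1$.
\end{enumerate}
Without assuming the SSC, the following alternative holds. If $\kappa(U)=1$, every $U^{\otimes d}$ satisfies SSC1 and is min-vol optimal. If $\kappa(U)>1$, then $U^{\otimes d}$ fails to be min-vol optimal for all sufficiently large $d$.
\end{theorem}

In particular, volume minimization can identify all the powers of $U$ only if $U$ satisfies SSC1. The proof occupies the next two subsections.

\subsection{The CSC is sufficient}

\begin{lemma}\label{lem:mult}
For all factors $U$ and $V$, we have $\kappa(U\otimes V)=\kappa(U)\kappa(V)$.
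\end{lemma}
\begin{proof}
If $(t,Z)$ is admissible for $U$ and $(t',Z')$ for $V$, then $(t\otimes t',Z\otimes Z')$ is admissible for $U\otimes V$. This gives $\kappa(U\otimes V)\ge\kappa(U)\kappa(V)$.

Conversely, let $U$ and $V$ have $r$ and $s$ columns, and let $(t,Z)$ be admissible for $U\otimes V$. Reshape $t$ into $T\in\R^{r\times s}$, and denote the rows of $Z$ by $z_{jk}\in\R^m$. For a row $u$ of $U$, let $Z_u\in\R^{s\times m}$ have rows $\sum_ju_jz_{jk}$. The pair $(T^\top u,Z_u)$ is admissible for $V$, so
\[
\|Z_u\|_F\le\kappa(V)\,u^\top Te .
\]
Let $\widetilde Z$ be the reshaping of $Z$ of size $r\times sm$. The last inequality says that $(\kappa(V)Te,\widetilde Z)$ is admissible for $U$. Hence $\|Z\|_F=\|\widetilde Z\|_F\le\kappa(U)\kappa(V)\,e^\top Te$.
\end{proof}

\begin{theorem}\label{thm:suff}
If $U$ satisfies the CSC and $V$ satisfies the SSC, then $U\otimes V$ satisfies the SSC. If both satisfy the CSC, then so does $U\otimes V$.
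\end{theorem}
\begin{proof}
We first claim that, for all $a$ in a neighborhood of $e$,
\begin{equation}\label{eq:open}
Vy\ge0\quad\Longrightarrow\quad\|\Diag(a)y\|\le a^\top y .
\end{equation}
By convexity and homogeneity, it is enough to check the finitely many vertices $y$ of $\mathcal P(V)$. For a unit vector, equality holds whenever $a>0$. For any other vertex, the SSC makes the inequality strict at $a=e$, and hence nearby.

Now let $X\ne0$ satisfy $UXV^\top\ge0$, and denote its columns by $x_k$. Apply~\eqref{eq:open} to $y=X^\top u$ for each row $u$ of $U$. This shows that $(Xa,X\Diag(a))$ is admissible for $U$. Since $\kappa(U)=1$,
\[
\|X\Diag(a)\|_F\le e^\top Xa\quad\text{for all $a$ near $e$}.
\]
At $a=e$, this is SSC1 for $U\otimes V$.

Suppose that $\|X\|_F=e^\top Xe$. The quadratic form
\[
\varphi(a)=(e^\top Xa)^2-\sum_ka_k^2\|x_k\|^2
\]
then has a local minimum at $e$, so it is positive semidefinite. If two columns $x_k$ and $x_l$ were nonzero, a nonzero $a$ supported on $\{k,l\}$ with $e^\top Xa=0$ would give $\varphi(a)<0$. Hence $X=x_ke_k^\top$ for some $k$. The $k$th column of $V$ is nonnegative and nonzero, so $Ux_k\ge0$. Since $\|x_k\|=e^\top x_k$, the SSC of $U$ forces $x_k$ to be a positive multiple of a unit vector. Thus $U\otimes V$ satisfies the SSC. The second statement follows from Lemma~\ref{lem:mult}.
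\end{proof}

\subsection{The CSC is necessary}

An admissible pair can be rounded to a point of $\mathcal P(U)$, at a cost that is logarithmic in the number of rows. Under Kronecker powers, this cost grows linearly, whereas a violation of the CSC grows exponentially.

\begin{lemma}\label{lem:round}
Let $U$ be a factor with $n$ rows, and let $(t,Z)$ be admissible with $e^\top t=1$. There is a random point $x\in\mathcal P(U)$ such that
\[
\E[xx^\top]\succeq\frac{ZZ^\top}{36\ln(24n)} .
\]
\end{lemma}
\begin{proof}
Let $y=Zg$, where $g$ is a standard Gaussian vector, and let $\ell=\sqrt{2\ln(24n)}$. Let $\mathcal E$ be the event that $|u^\top y|\le\ell\,t^\top u$ for all rows $u$. The standard deviation of $u^\top y$ is at most $t^\top u$, so $\PP(\mathcal E^c)\le2n\exp(-\ell^2/2)=1/12$. On $\mathcal E$, we also have $|e^\top y|\le\ell$, because $e\in\cone(U^\top)$. Define
\[
x=\frac{2\ell t+y}{2\ell+e^\top y}\ \text{ on }\mathcal E,\qquad x=t\ \text{ on }\mathcal E^c .
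\]
Then $x\in\mathcal P(U)$. The denominator lies in $[\ell,3\ell]$ and $\mathcal E$ is invariant under $g\mapsto-g$, so
\[
\E[xx^\top]\succeq\frac{\E[1_{\mathcal E}(2\ell t+y)(2\ell t+y)^\top]}{9\ell^2}\succeq\frac{\E[1_{\mathcal E}\,yy^\top]}{9\ell^2}.
\]
For every $w$, the Cauchy--Schwarz inequality gives
\[
\E[1_{\mathcal E^c}(w^\top y)^2]\le\sqrt{3\,\PP(\mathcal E^c)}\,\|Z^\top w\|^2\le\tfrac12\|Z^\top w\|^2 .
\]
Hence $\E[1_{\mathcal E}\,yy^\top]\succeq ZZ^\top/2$.
\end{proof}

\begin{corollary}\label{cor:limit}
For every factor $U$, we have $\kappa(U)=\lim_{d\to\infty}\rho(U^{\otimes d})^{1/d}$.
\end{corollary}
\begin{proof}
Take traces in Lemma~\ref{lem:round}, applied to $U^{\otimes d}$. With Lemma~\ref{lem:mult}, this gives
$\rho(U^{\otimes d})\le\kappa(U)^d\le6\sqrt{\ln(24n^d)}\,\rho(U^{\otimes d})$.
\end{proof}

One long vector in $\mathcal P(U)$ does not defeat volume minimization, which compares whole bases. We therefore consider random admissible pairs $(t,Z)$ that take finitely many values and satisfy $e^\top t=1$, and define
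\[
\nu(U)=\sup\ \det\big(r\,\E[ZZ^\top]\big)^{1/r}
\]
over all such random pairs. Choosing $(e_j,e_j)$ with $j$ uniform gives $r\,\E[ZZ^\top]=I$, so $\nu(U)\ge1$.

\begin{theorem}\label{thm:volume}
A factor $U$ satisfies $\nu(U)>1$ if and only if $\kappa(U)>1$. Moreover, for factors $U_i\in\R_+^{n_i\times r_i}$ and $N=r_1\cdots r_d$,
\begin{equation}\label{eq:volume}
\delta(U_1\otimes\dots\otimes U_d)^{2/N}\ \ge\ \frac{\nu(U_1)\cdots\nu(U_d)}{100\ln(24\,n_1\cdots n_d)} .
\end{equation}
\end{theorem}
\begin{proof}
The arithmetic--geometric mean inequality gives $\nu(U)\le\kappa(U)^2$. Conversely, let $(t,Z)$ be admissible with $e^\top t=1<\|Z\|_F$. Choose this pair with probability $\alpha$, and a uniformly random $(e_j,e_j)$ otherwise. Then
\[
\nu(U)^r\ge\det\big((1-\alpha)I+\alpha rZZ^\top\big)=1+\alpha r\big(\|Z\|_F^2-1\big)+O(\alpha^2),
\]
which exceeds $1$ for small $\alpha>0$.

To prove~\eqref{eq:volume}, let $H=\bigotimes_iU_i$ and $n=\prod_in_i$. Take independent random pairs $(t_i,Z_i)$ as in the definition of $\nu(U_i)$, and let $M_i=r_i\,\E[Z_iZ_i^\top]$. The pair $(\bigotimes_it_i,\bigotimes_iZ_i)$ is admissible for $H$. Applying Lemma~\ref{lem:round} to each of its values gives a random $x\in\mathcal P(H)$ with
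\[
N\,\E[xx^\top]\succeq\frac{M_1\otimes\dots\otimes M_d}{36\ln(24n)} .
\]
Let the columns of $A$ be $N$ independent copies of $x$. Expanding both determinants in $\det(A)^2$ gives $\E[\det(A)^2]=N!\,\det\E[xx^\top]$. Since $(N!)^{1/N}\ge N/\exp(1)$ and $36\exp(1)<100$,
\[
\delta(H)^{2/N}\ge\frac{\det(M_1\otimes\dots\otimes M_d)^{1/N}}{100\ln(24n)}=\frac{\prod_i\det(M_i)^{1/r_i}}{100\ln(24n)} .
\]
It remains to take the supremum over the random pairs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\kappa(U)=1$, then $\rho(U^{\otimes d})\le\kappa(U^{\otimes d})=1$ by Lemma~\ref{lem:mult}. Hence every power satisfies SSC1 and is min-vol optimal. If $\kappa(U)>1$, then $\nu(U)>1$, and the lower bound $\nu(U)^d/(100\ln(24n^d))$ in~\eqref{eq:volume} tends to infinity. This proves the alternative, and the implication (d)$\Rightarrow$(a). The implication (a)$\Rightarrow$(b) is Theorem~\ref{thm:suff}, (b)$\Rightarrow$(c) follows by induction, and (c)$\Rightarrow$(d) is Theorem~\ref{thm:FHS}.
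\end{proof}

\begin{example}[The powers are needed]\label{ex:four}
Let $6U$ have rows $(4,0,0)$, $(0,4,0)$, $(2,0,3)$ and $(0,2,3)$. The vertices of $\mathcal P(U)$ are $e_1,e_2,e_3$ and $x=(3,3,-2)/4$. Every triple of vertices that contains $x$ has determinant at most $3/4$ in absolute value. By multilinearity, $U$ is min-vol identifiable. However, $\|x\|^2=11/8$, so $U$ violates SSC1. By Theorem~\ref{thm:main}, its large powers are not even min-vol optimal.
\end{example}

\section{Consequences for nTDs}\label{sec:ntd}

\subsection{Higher-order nTDs}

The hypothesis on Kronecker products in Theorem~\ref{thm:SBG} can now be replaced by one on the individual modes.

\begin{assumption}\label{ass:ntd}
The tensor $\mathcal T=(U_1,\dots,U_d).\mathcal G$ has normalized factors that satisfy the SSC, and the unfolding $\mathcal G_{\mathcal I}$ is square and invertible.
\end{assumption}

\begin{theorem}\label{thm:ntd}
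Under Assumption~\ref{ass:ntd}, suppose that $\mathcal I$ and its complement each contain at most one mode whose factor violates the CSC. Then Procedure~$d$.0 returns the factors and the core, up to permutations.

Conversely, let $U$ be a normalized factor that satisfies the SSC but not the CSC, and let $k$ be sufficiently large. For every tensor $\mathcal T=(U,\dots,U).\mathcal G$ of order $2k$ that satisfies Assumption~\ref{ass:ntd}, the ground truth is not an optimal solution of~\eqref{eq:ntd}.
\end{theorem}
\begin{proof}
In the first case, repeated use of Theorem~\ref{thm:suff} shows that both Kronecker products satisfy the SSC, so Theorem~\ref{thm:SBG} applies. In the second case, $|\mathcal I|=k$. Theorem~\ref{thm:main} provides $A$ with columns in $\mathcal P(U^{\otimes k})$ and $|\det A|>1$. The triple $(U^{\otimes k}A,\,A^{-1}\mathcal G_{\mathcal I},\,U^{\otimes k})$ is feasible for~\eqref{eq:ntd} and has a smaller objective value.
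\end{proof}

The same replacement applies to the three groups of modes in the slice-based result~\cite[Theorem~6.13]{SBG}. The converse is a statement about the criterion~\eqref{eq:ntd}, which does not impose the Kronecker structure. It does not contradict the identifiability obtained by treating each mode separately~\cite[Theorem~3.2]{SBG}.

\subsection{Order-3 nTDs}

The failure of~\eqref{eq:ntd} is not confined to large orders. The next construction uses the standard identification of the four-dimensional Lorentz cone with the $2\times2$ Hermitian positive semidefinite matrices.

\begin{theorem}\label{thm:sic}
There is a normalized SSC factor $U$ with four columns such that $\delta(U\otimes U)>3$. Hence~\eqref{eq:ntd} can fail under Assumption~\ref{ass:ntd} for an order-$3$ nTD of ranks $(4,4,16)$.
\end{theorem}
\begin{proof}
For $D\in\{2,4\}$, there are $D^2$ rank-one orthogonal projectors on $\mathbb C^D$ whose pairwise trace inner products all equal $1/(D+1)$~\cite{RBSC,Zau}. Denote them by $F_1,\dots,F_4$ for $D=2$, and by $\Psi_1,\dots,\Psi_{16}$ for $D=4$. The $F_j$ have Gram matrix $\Gamma=\frac23I+\frac13ee^\top$, with $\det\Gamma=16/27$.

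The map $\Phi(x)=\sum_jx_jF_j$ is thus an isomorphism from $\R^4$ onto the Hermitian $2\times2$ matrices. It satisfies $\tr\Phi(x)=e^\top x$ and $\tr(\Phi(x)^2)=\frac23\|x\|^2+\frac13(e^\top x)^2$. Therefore $\Phi(x)\succeq0$ if and only if $e^\top x\ge\|x\|$, that is, if and only if $x$ lies in the dual of $\mathcal C_{\sqrt3}$. Consequently, for each $u\in\mathcal C_{\sqrt3}$ there is $E_u\succeq0$ such that $u^\top x=\tr(E_u\Phi(x))$ for all $x$.

Let $A\in\R^{16\times16}$ have columns $a_k=(\Phi\otimes\Phi)^{-1}(\Psi_k)$. Then $e^\top a_k=1$, and
\[
(u\otimes v)^\top a_k=\tr\big((E_u\otimes E_v)\Psi_k\big)\ge0\quad\text{for all }u,v\in\mathcal C_{\sqrt3}.
\]
Comparing Gram matrices gives $A^\top(\Gamma\otimes\Gamma)A=\frac45I+\frac15ee^\top$, so
\[
\det(A)^2=4\,(4/5)^{15}\,(27/16)^8>9 .
\]
Replace each $a_k$ by $(1-\eta)a_k+\eta e/16$, with $\eta>0$ small enough to keep $|\det A|>3$. The inequalities above become strict for nonzero $u$ and $v$. By compactness, they extend to $u,v\in\mathcal C_{p'}$ for some $p'<\sqrt3$. Property~\ref{prop:sandwich}, with $p'<p<\sqrt3$, provides $U$. For the last statement, take $U_1=U_2=U$, $U_3=I_{16}$ and $\mathcal I=\{3\}$.
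\end{proof}

\section{The CSC and the expanded SSC}\label{sec:pssc}

Let us now show that the CSC is far weaker than separability. The threshold below is the same in both directions.

\begin{theorem}\label{thm:pssc}
Let $U$ be a factor with $r\ge3$ columns, and let $p_*=r/\sqrt{2r-1}$.
\begin{enumerate}
\item[(i)] If $\mathcal C_{p_*}\subseteq\cone(U^\top)$, then $U$ satisfies the CSC.
\item[(ii)] If $\cone(U^\top)\subseteq\mathcal C_p$ for some $p>p_*$, then $\kappa(U)^2\ge\dfrac{(r-1)p^2}{r(r-p^2)}>1$.
\end{enumerate}
Consequently, the $p$-SSC implies the CSC if and only if $p\le p_*$.
\end{theorem}

Part (i) relies on the following criterion.

\begin{lemma}\label{lem:sym}
Let $U$ satisfy SSC1. Suppose that a random vector $x\in e^\perp$ satisfies $e\pm x\in\cone(U^\top)$ and $\E[xx^\top]=Q$. Then $\kappa(U)=1$.
\end{lemma}
\begin{proof}
Let $(t,Z)$ be admissible with $e^\top t=1$, and put $\bar z=Z^\top e$. Consider any $y$ with $e\pm y\in\cone(U^\top)$, and set
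\[
w=Z^\top y,\qquad s_\pm=\tfrac12\big(\|\bar z+w\|\pm\|\bar z-w\|\big).
\]
Admissibility at $e+y$ and $e-y$ gives $s_+\le1$. Hence $|s_-|\le1$ and $\|w\|\le1$. We have $s_+^2+s_-^2=\|\bar z\|^2+\|w\|^2$ and $s_+s_-=\bar z^\top w$. The inequality $(1-s_+^2)(1-s_-^2)\ge0$ therefore reads
\[
\|w\|^2\le1-\|\bar z\|^2+(\bar z^\top w)^2 .
\]
Taking $y=x$ and averaging, we obtain
\begin{equation}\label{eq:avg}
\|QZ\|_F^2\le1-\|\bar z\|^2+\|QZ\bar z\|^2 .
\end{equation}
By SSC1, $e\pm y\in\cone(U^\top)$ for every $y\in e^\perp$ with $\|y\|^2=r/(r-1)$. The bound $\|w\|\le1$ then shows that the spectral norm of $QZ$ is at most $\sqrt{1-1/r}$. Hence~\eqref{eq:avg} gives $\|QZ\|_F^2\le1-\|\bar z\|^2/r$. We conclude that $\|Z\|_F^2=\|QZ\|_F^2+\|\bar z\|^2/r\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pssc}]
(i) For $r\ge3$, we have $p_*^2<r-1$, so $U$ satisfies the SSC. Choose $x_0\in e^\perp\cap[-1,1]^r$ with $\|x_0\|^2=r-1$. For odd $r$, take a balanced vector of signs with one zero entry. For even $r$, multiply a balanced vector of signs by $\sqrt{1-1/r}$. A uniformly random permutation $x$ of $x_0$ satisfies $\E[xx^\top]=Q$. The vectors $e\pm x$ are nonnegative, sum to $r$, and have squared norm $2r-1$. They lie in $\mathcal C_{p_*}$, so Lemma~\ref{lem:sym} applies.

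(ii) Since $U$ has rank $r$, we have $p^2<r$. Every row satisfies $\|Qu\|^2\le(1/p^2-1/r)(e^\top u)^2$. Hence the pair
\begin{equation}\label{eq:witness}
t=\frac er,\qquad Z=\frac{Q}{\sqrt{r^2/p^2-r}}
\end{equation}
is admissible. As $\|Q\|_F^2=r-1$, this gives the stated bound, which exceeds $1$ exactly when $p>p_*$.

Finally, let $p>p_*$. Choose $p_*<p_1<p_2<\min(p,\sqrt{r-1})$. Property~\ref{prop:sandwich} gives a factor whose cone lies between $\mathcal C_{p_2}$ and $\mathcal C_{p_1}$. It satisfies the $p$-SSC and the SSC, but not the CSC.
\end{proof}

The pair~\eqref{eq:witness} is a one-factor counterpart of the construction in~\cite[Lemma~7.5]{SBG}. Part~(i) shows that this obstruction is the only one at the level of the cones $\mathcal C_p$.

\begin{example}[SSC without CSC]
Let the rows of $17U\in\R_+^{9\times3}$ be the permutations of $(3,2,0)$ and of $(5,1,1)$. The three unit vectors and the six permutations of $(-2,3,7)/8$ each lie in $\mathcal P(U)$ and are orthogonal to two rows. They are therefore all the vertices of this polygon. Since $4+9+49<64$, the matrix $U$ satisfies the SSC. So does $U\otimes U$, by~\cite[Corollary~7.4.2]{SBG}. However, $\cone(U^\top)\subseteq\mathcal C_p$ with $p^2=49/27$, so $\kappa(U)^2\ge49/48$. Volume minimization thus fails on all large powers of $U$.
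\end{example}

\section{Random factors}\label{sec:random}

In the experiments of~\cite[Section~7.3]{SBG}, products of random SSC matrices were always SSC. The authors asked for a random model in which this can be proved. We consider the following one.

\begin{assumption}\label{ass:random}
The entries of $U\in\R_+^{n\times r}$, $r\ge2$, are independent copies of a bounded random variable $\xi\ge0$ with $\PP(\xi=0)>0$. It is scaled so that $\E\xi=1$, and its variance is $\sigma^2$. The matrix $\widehat U$ is obtained by dividing each column of $U$ by its sum.
\end{assumption}

\subsection{A phase transition}

\begin{theorem}\label{thm:random}
Under Assumption~\ref{ass:random}, there are constants $c,C>0$, depending only on the law of $\xi$, such that the following hold.
\begin{enumerate}
\item[(i)] Let $\sigma>1$ and $n\ge Cr$. With probability at least $1-\exp(-cn)$, both $U$ and $\widehat U$ satisfy the CSC. Hence a product $\widehat U_1\otimes\dots\otimes\widehat U_d$ of such matrices, with $n_i\ge Cr_i$, satisfies the CSC with probability at least $1-\sum_i\exp(-cn_i)$.
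\item[(ii)] Let $\sigma<1$, $r\ge C$ and $Cr\le n\le\exp(cr)$. With probability at least $1-\exp(-cr)$, the matrix $\widehat U$ is a factor with $\nu(\widehat U)\ge1+c$. Hence a product of $d\ge C\ln\ln n$ such matrices fails to be min-vol optimal with probability at least $1-d\exp(-cr)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first claim of (i) is proved in Appendix~\ref{app:random}. The second follows from Theorem~\ref{thm:suff} and a union bound.

For (ii), apply Lemmas~\ref{lem:uniform} and~\ref{lem:coercive} to the pairs $(\pm t,0)$ with $Ut=0$. They show that $U$ has rank $r$, except with probability exponentially small in $n$. Fix $s\in(\sigma^2,1)$ and a small $\eta>0$. By Hoeffding's inequality and a union bound, the following hold except with probability exponentially small in $r$:
\begin{itemize}
\item every row of $U$ satisfies $e^\top u\ge(1-\eta)r$ and $\|u\|^2\le(1+\sigma^2+\eta)r$;
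\item every column sum of $U$ lies in $[(1-\eta)n,(1+\eta)n]$.
\end{itemize}
If $\eta$ is small enough, the rows of $\widehat U$ then lie in $\mathcal C_p$ with $p^2=r/(1+s)$. By~\eqref{eq:witness}, the pair $(e/r,Q/\sqrt{rs})$ is admissible for $\widehat U$. Choose it with probability $1-1/r$, and a uniformly random $(e_j,e_j)$ otherwise. This gives
\[
\nu(\widehat U)\ge\det\Big(\frac1rI+\frac{1-1/r}{s}\,Q\Big)^{1/r}\ge r^{-1/r}\Big(\frac{1-1/r}{s}\Big)^{1-1/r}.
\]
The right-hand side tends to $1/s>1$ as $r\to\infty$, which proves the first claim. The second follows from~\eqref{eq:volume}, since $(1+c)^d>100\ln(24n^d)$ for $d\ge C\ln\ln n$.
\end{proof}

The number of rows in (i) is optimal up to the constant, since a factor has at least $r$ rows. As an illustration, let each entry be uniform on $[0,1]$ with probability $\theta$, and zero otherwise. Then $\sigma^2=4/(3\theta)-1$, so the transition occurs at density $\theta=2/3$. For $2/3<\theta<1$, each factor still satisfies the SSC with high probability (Remark~\ref{rem:ssc}), so the failure is caused by taking products.

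\subsection{Future directions}

Theorem~\ref{thm:random} leaves open the critical case $\sigma=1$. It also does not cover rows with a fixed number of nonzeros, which were used in the experiments of~\cite{SBG}. On the computational side, maximizing $\|Z\|_F^2$ for a fixed $t$ is a semidefinite program in $ZZ^\top$. This provides certificates that the CSC fails, but we do not know the complexity of deciding the CSC.

\section{Conclusion}

We characterized the SSC factors that remain scattered under arbitrary Kronecker products: they are those that satisfy the CSC. The same condition decides whether volume minimization identifies all Kronecker powers of a factor. Among SSC factors, it is therefore the exact mode-by-mode requirement for identifying nTDs of all orders through~\eqref{eq:ntd}. The CSC holds well beyond the separable case. It follows from the $p$-SSC up to the sharp level $p^2=r^2/(2r-1)$, and it holds for sparse random factors with linearly many rows whenever $\sigma>1$.

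\appendix
\section{Proof of Theorem~\ref{thm:random}(i)}\label{app:random}

All constants depend only on the law of $\xi$ and on the parameters named in each statement, and never on $n$ or $r$. We use symmetrization, the contraction principle, and the Hoeffding and bounded differences inequalities~\cite{BLM}, as well as the Berry--Esseen theorem for independent summands~\cite[Section~XVI.5]{Fel}.

Let $u\in\R^r$ be a fresh vector of independent copies of $\xi$. For a pair $(t,Z)$, put
\[
L=\|t\|+\|Z\|_F,\qquad f(v)=\max\{\|Z^\top v\|-t^\top v,\,0\}.
\]
The function $f$ is convex and nonnegative. We call the pair \emph{$\epsilon$-admissible} if $\E[f(u)^2]\le\epsilon^2L^2$. For a set $S$ of indices, $t_S$ and $Z_S$ are the corresponding entries and rows. Since $\xi$ is bounded, there is a constant $C_1$ such that
\begin{equation}\label{eq:fourth}
\big(\E\|Z^\top(u-e)\|^4\big)^{1/4}\le C_1\|Z\|_F\quad\text{for all }Z.
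\end{equation}
For one column, this follows by expanding the fourth power. The general case follows from the triangle inequality in $L^2$.

\subsection{From the sample to the distribution}

The first two lemmas hold for every $\sigma$ and every $r\ge1$.

\begin{lemma}\label{lem:uniform}
For every $\epsilon>0$, there are $c,C>0$ such that, if $n\ge Cr$, then with probability at least $1-\exp(-cn)$ every pair that is admissible for $U$ is $\epsilon$-admissible.
\end{lemma}
\begin{proof}
We may assume that $L=1$ and $m=r$. Let $u_1,\dots,u_n$ be the rows of $U$, and let
\[
\Delta=\sup_{(t,Z)}\Big(\E\min\{f(u),1\}-\frac1n\sum_i\min\{f(u_i),1\}\Big).
\]
With independent random signs $s_i$, symmetrization and contraction give
\[
\E\Delta\le\frac2n\,\E\sup_{\|t\|\le1}\sum_is_i\,t^\top u_i+\frac2n\,\E\sup_{\|Z\|_F\le1}\sum_is_i\|Z^\top u_i\| .
\]
For a standard Gaussian vector $g$, we have $\|Z^\top u_i\|=\sqrt{\pi/2}\,\E_g|u_i^\top Zg|$ and $\E_g\|Zg\|\le1$. The second supremum is therefore at most $\sqrt{\pi/2}\,\sup_{\|y\|\le1}\sum_is_i|y^\top u_i|$. A second contraction removes the absolute values, so
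\[
\E\Delta\le\frac5n\,\E\Big\|\sum_is_iu_i\Big\|\le5\sqrt{(1+\sigma^2)r/n}.
\]
Fix $\alpha\in(0,1/2]$. For $C$ large, $\E\Delta\le\alpha/2$. The bounded differences inequality then gives $\Delta\le\alpha$ with probability at least $1-\exp(-n\alpha^2/2)$.

On this event, an admissible pair satisfies $\E\min\{f(u),1\}\le\alpha$, and hence $\PP(f(u)\ge1)\le\alpha$. By~\eqref{eq:fourth}, the $L^4$ norm of $f(u)-f(e)$ is at most $C_1$. The events $\{f(u)<1\}$ and $\{|f(u)-f(e)|\le2C_1\}$ must then intersect, so $f(e)\le1+2C_1$. The $L^4$ norm of $f(u)$ is thus at most $1+3C_1$. By the Cauchy--Schwarz inequality,
\[
\E[f(u)^2]\le\alpha+(1+3C_1)^2\sqrt\alpha ,
\]
which is at most $\epsilon^2$ for small $\alpha$.
\end{proof}

\begin{lemma}\label{lem:coercive}
There is $c_0>0$ such that every $c_0$-admissible pair satisfies $e^\top t\ge c_0L$.
\end{lemma}
\begin{proof}
Let $Y=\|Z^\top u\|$. Then $\E Y^2=\|Z^\top e\|^2+\sigma^2\|Z\|_F^2$, with $\sigma>0$. By~\eqref{eq:fourth}, $\E Y^4$ is at most a constant times $(\E Y^2)^2$. H\"older's inequality gives $\E Y\ge(\E Y^2)^{3/2}(\E Y^4)^{-1/2}\ge c_1\|Z\|_F$ for $Z\neq0$, with a constant $c_1>0$. Likewise, $\E|t^\top u|\ge c_1\|t\|$.

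Pointwise, $Y\le t^\top u+f(u)$ and $|t^\top u|\le t^\top u+2f(u)$. An $\epsilon$-admissible pair therefore satisfies $c_1L\le2e^\top t+3\epsilon L$. Take $c_0=c_1/5$.
\end{proof}

From now on, $\sigma>1$. Fix $b>1$ with $\PP(\xi\ge1+b)>0$. The value $b=\sigma^2$ works, because $\E[\xi(\xi-1-\sigma^2)]=0$. Let $q=\min\{\PP(\xi=0),\PP(\xi\ge1+b)\}$.

\begin{lemma}\label{lem:freeze}
Let $(t,Z)$ be $\epsilon$-admissible, let $S\subseteq\{1,\dots,r\}$, and let $v\in[0,1+b]^r$ satisfy $v_j=1$ for $j\notin S$. With $\omega=\sigma\|t_{S^c}\|+q^{-|S|/2}\epsilon L$, we have
\[
t^\top v\ge-q^{-|S|/2}\epsilon L\qquad\text{and}\qquad\big(\|Z^\top v\|^2+\sigma^2\|Z_{S^c}\|_F^2\big)^{1/2}\le t^\top v+2\omega .
\]
\end{lemma}
\begin{proof}
For $j\in S$, some mixture of the conditional laws of $\xi$ on $\{\xi=0\}$ and on $\{\xi\ge1+b\}$ has mean $v_j$. Its density with respect to the law of $\xi$ is at most $1/q$. Let $u'$ equal $v$ on $S$ and $u$ on $S^c$. Jensen's inequality for the convex function $f^2$ gives $\E[f(u')^2]\le q^{-|S|}\epsilon^2L^2$. Moreover,
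\[
0\le\|Z^\top u'\|\le t^\top v+t^\top(u'-v)+f(u').
\]
Taking expectations proves the first claim. The sum of the last two terms has $L^2$ norm at most $\omega$. Hence $(\E\|Z^\top u'\|^2)^{1/2}\le\max\{t^\top v,0\}+\omega\le t^\top v+2\omega$, which is the second claim.
\end{proof}

\subsection{Pairs without a dominant row}

\begin{lemma}\label{lem:spread}
For every $\mu\in(0,1)$, there are $\epsilon,\chi>0$ such that every $\epsilon$-admissible pair with $\max_j\|z_j\|^2\le\mu\|Z\|_F^2$ satisfies $(1+\chi)\|Z\|_F\le e^\top t$.
\end{lemma}
\begin{proof}
Take $\epsilon\le c_0$. By Lemma~\ref{lem:coercive}, we may assume that $e^\top t=1$ and $L\le1/c_0$. We use small constants $\eta$, $\zeta$ and $\epsilon$, chosen in this order. Let $S=\{j\mid|t_j|>\zeta\}$, so that $|S|\le(c_0\zeta)^{-2}$.

Let us first show that $\|t_{S^c}\|\le\eta$. Write $t^\top u=1+Y_1+Y_2$, where $Y_1$ and $Y_2$ are the sums of $t_j(u_j-1)$ over $S$ and $S^c$. These variables are independent. Chebyshev's inequality gives $\PP(Y_1\le2\sigma/c_0)\ge3/4$. Suppose that $\|t_{S^c}\|>\eta$. By the Berry--Esseen theorem,
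\[
\PP(Y_2\le-2-2\sigma/c_0)\ge\pi_0-O(\zeta/\eta),
\]
where $\pi_0>0$ is the standard Gaussian tail at $(2+2\sigma/c_0)/(\sigma\eta)$. For small $\zeta$, it follows that $\E[f(u)^2]\ge\PP(t^\top u\le-1)\ge\pi_0/2$. This is impossible for small $\epsilon$, so $\|t_{S^c}\|\le\eta$. Decreasing $\epsilon$ further, we obtain $\omega\le(\sigma+1)\eta$ in Lemma~\ref{lem:freeze}.

Fix $h\in(0,1]$ with $2(1+h)\le1+b$ and $1+h^2\le\sigma^2$. Let $a\in[0,1+h]^S$. By averaging over signs, there is $s\in\{\pm1\}^S$ such that $y=\sum_{j\in S}s_ja_jz_j$ satisfies $\|y\|^2\ge\sum_{j\in S}a_j^2\|z_j\|^2$. Apply Lemma~\ref{lem:freeze} to the two vectors $v^\pm$ with entries $a_j(1\pm s_j)$ on $S$, and average the two inequalities. Since $Z^\top v^+-Z^\top v^-=2y$, the triangle inequality gives
\begin{equation}\label{eq:scaled}
\Big(\sum_{j\in S}a_j^2\|z_j\|^2+(1+h^2)\|Z_{S^c}\|_F^2\Big)^{1/2}\le1+t_S^\top(a-e)+2\omega .
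\end{equation}

Choosing signs greedily, we find $s'\in\{\pm1\}^S$ with $\big|\sum_{j\in S}s'_j\|z_j\|^2\big|\le\mu\|Z\|_F^2$. For $a=e\pm hs'$, the square of the left-hand side of~\eqref{eq:scaled} is $(1+h^2)\|Z\|_F^2\pm2h\sum_{j\in S}s'_j\|z_j\|^2$. Define
\[
\psi(x)=\tfrac12\Big(\sqrt{1+h^2+2hx}+\sqrt{1+h^2-2hx}\Big).
\]
This function is strictly decreasing on $[0,1]$, and $\psi(1)=1$. Averaging~\eqref{eq:scaled} over the two choices of $a$ therefore gives
\[
\psi(\mu)\|Z\|_F\le1+2(\sigma+1)\eta .
\]
Since $\psi(\mu)>1$ does not depend on $\eta$, a small $\eta$ completes the proof.
\end{proof}

\subsection{Pairs with a dominant row, and end of the proof}

Put $b'=(1+b)/2$, $\lambda=2/(1+b')<1$, $c_2=(1-\lambda)c_0/2$ and $\mu=(1+c_2^2/9)^{-1}$. Take $\epsilon\le c_0$ and $\chi$ from Lemma~\ref{lem:spread}. Decrease $\epsilon$ so that $b'q^{-1/2}\epsilon\le(b-b')c_0$. Finally, choose $\gamma\in(0,1/2]$ such that
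\[
\big(1-(1+\gamma)\lambda\big)c_0-\gamma\ge c_2\qquad\text{and}\qquad(1-\gamma/c_0)(1+\chi)>1+\gamma .
\]

Let $U^{(j)}$ consist of the rows of $U$ whose $j$th entry is zero, with column $j$ deleted. Conditionally on column $j$, its entries are independent copies of $\xi$. It has at least $qn/2$ rows, except with probability $\exp(-q^2n/2)$. For $n\ge Cr$, the following thus hold with probability at least $1-\exp(-cn)$:
\begin{itemize}
\item the conclusion of Lemma~\ref{lem:uniform} holds for $U$ and for every $U^{(j)}$;
\item $\|U^\top e/n-e\|\le\gamma$.
\end{itemize}
The second item follows from Hoeffding's inequality and a $1/2$-net of the unit sphere with at most $5^r$ points. We work on this event.

Let $(t,Z)$ be admissible for $U$. Denote by $(t_{-j},Z_{-j})$ the pair with index $j$ deleted, and put $\tau_j=e^\top t_{-j}$ and $L_j=\|t_{-j}\|+\|Z_{-j}\|_F$. This smaller pair is admissible for $U^{(j)}$, so Lemma~\ref{lem:coercive} gives
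\begin{equation}\label{eq:facet}
\tau_j\ge c_0L_j .
\end{equation}

Next, we claim that $e-e_j$ and $e+b'e_j$ belong to $\cone(U^\top)$. Let $Ux\ge0$, so that $(x,0)$ is admissible. By~\eqref{eq:facet}, $(e-e_j)^\top x\ge0$. By Lemma~\ref{lem:coercive}, and by Lemma~\ref{lem:freeze} with $S=\{j\}$,
\[
b\,(e+b'e_j)^\top x=b'(e+be_j)^\top x+(b-b')e^\top x\ge\big((b-b')c_0-b'q^{-1/2}\epsilon\big)\|x\|\ge0 .
\]
The claim follows by duality. Admissibility of $(t,Z)$ at these two vectors gives $(1+b')\|z_j\|\le(1+b')t_j+2\tau_j$, that is, $t_j\ge\|z_j\|-\lambda\tau_j$.

Now let $\|a-e\|\le\gamma$. The last inequality, \eqref{eq:facet} and the choice of $\gamma$ yield
\begin{equation}\label{eq:local}
a^\top t\ \ge\ a_j\big(\|z_j\|-\lambda\tau_j\big)+\tau_j-\gamma L_j\ \ge\ a_j\|z_j\|+c_2L_j .
\end{equation}
We distinguish two cases.
\begin{itemize}
\item Suppose that $3\|Z_{-j}\|_F\le c_2\|z_j\|$ for some $j$. The entries of $a$ lie in $[1/2,3/2]$, so squaring~\eqref{eq:local} gives
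\[
(a^\top t)^2\ge a_j^2\|z_j\|^2+3\|Z_{-j}\|_F^2+c_2^2L_j^2\ge\|\Diag(a)Z\|_F^2+c_2^2L_j^2 .
\]
\item Otherwise, $Z\ne0$ and $\|z_j\|^2\le\mu\|Z\|_F^2$ for all $j$. Lemmas~\ref{lem:coercive} and~\ref{lem:spread} give
\[
a^\top t\ge(1-\gamma/c_0)\,e^\top t>(1+\gamma)\|Z\|_F\ge\|\Diag(a)Z\|_F .
\]
\end{itemize}
In both cases, $\|\Diag(a)Z\|_F\le a^\top t$, and the inequality is strict unless $t$ has at most one nonzero entry.

The admissible pairs of $U\Diag(a)^{-1}$ are exactly the pairs $(\Diag(a)t,\Diag(a)Z)$ with $(t,Z)$ admissible for $U$. Taking $Z=t$ shows that $U\Diag(a)^{-1}$ satisfies the SSC, and the general inequality shows that it satisfies the CSC. The choices $a=e$ and $a=U^\top e/n$ give the result for $U$ and $\widehat U$. \qed

\begin{remark}\label{rem:ssc}
The hypothesis $\sigma>1$ was used twice: to find $b>1$, and to ensure that $1+h^2\le\sigma^2$ in~\eqref{eq:scaled}. For pairs with $Z=t$, the second use can be dropped. Indeed, $\|Z_{S^c}\|_F\le\eta$, so dropping it adds at most $\sqrt2\,\eta$ to the right-hand side of~\eqref{eq:scaled}. The same proof therefore gives the SSC, without the CSC, whenever $\PP(\xi>2)>0$. This covers the uniform example of Section~\ref{sec:random} for all $\theta<1$.
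\end{remark}

\end{document}
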